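# Fast Rates for Regularized Neural Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known width-free guarantees for regularized neural networks have essentially the slow rate $1/\sqrt n$. Fast rates have required a restriction on the number of active parameters. We prove that, for Gaussian inputs, norm regularization alone can produce them. A ReLU network with one hidden layer of any width, fitted with weight decay, competes with a network of $k$ neurons in dimension $d$ at the rate $kd/(n\Delta^3)$, up to logarithms and without knowledge of $k$. Here $\Delta$ is the separation between neurons whose output weights have opposite signs. Neurons of equal sign need no separation, and no restricted-eigenvalue condition is assumed. The factors $kd/n$ and $\Delta^{-3}$ are both necessary. In particular, two close neurons of opposite sign force the slow rate for every tuning parameter. We also derive fast rates for deep networks and for $\ell_1$-regularization in high dimensions.

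## 1. Introduction

Neural networks are usually far larger than the functions they learn would require, and their size is offset by a penalty on the weights. One hopes that the penalized network predicts about as well as a small network of the right size. For the lasso, this hope is a theorem: besides a slow rate $1/\sqrt n$ governed by the norm of the target, there is a fast rate $1/n$ governed by its sparsity (Bickel et al., 2009).

For neural networks, only the first half of this theory is well developed. Taheri, Xie, and Lederer (2020) prove slow-rate bounds for a general class of regularized least-squares estimators. Related bounds are due to Neyshabur et al. (2015), Bach (2017), Golowich et al. (2018), Barron and Klusowski (2019), Sellke (2023), and Nakhleh and Nowak (2026). Over entire norm balls, the slow rate is essentially optimal (Golestaneh et al., 2024), apart from a gain of order $1/d$ in the exponent (Parhi and Nowak, 2023). Faster rates are known under sparsity constraints (Schmidt-Hieber, 2020), under penalties that mimic such constraints (Ohn and Kim, 2022), and for narrow networks (Wang and Lin, 2021; Akiyama and Suzuki, 2023). Taheri et al. raise the question of $1/n$ versus $1/\sqrt n$ for their estimators. Pointing to a counterexample for the lasso (Dalalyan et al., 2017), they expect that $1/\sqrt n$ cannot be improved in general.

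The lasso theory does not transfer directly. The neurons form a continuous dictionary with arbitrarily high correlations, and the ReLU is too rough for the existing theory of such dictionaries (Tang et al., 2015; Butucea et al., 2022). The closest results on wide networks concern noiseless data or the population loss, and they assume orthogonal or mutually separated neurons (Akiyama and Suzuki, 2021; Zhou et al., 2021; Zhou and Ge, 2024), or they concern recovery under an isometry condition (Wang et al., 2022). In one dimension, fast rates are known for trend filtering (Guntuboyina et al., 2020; Ortelli and van de Geer, 2021).

In this paper, we establish the second half of the theory for Gaussian inputs. For one hidden layer of any width, weight decay has a squared prediction error of order
$$
\frac{k\,d}{n\,\Delta^{3}}
$$
up to logarithms when the target has $k$ neurons and those of opposite sign are $\Delta$ apart. If all signs agree, then $\Delta=1$, and nothing is assumed about the directions of the neurons. To our knowledge, this is the first sparsity oracle inequality for weight decay that is free of the width. We also show that the factor $\Delta^{-3}$ cannot be removed by any tuning. Thus, the expectation of Taheri et al. is correct for weight decay even with two neurons, and the obstruction is cancellation between neurons.

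Section 2 contains the guarantees for shallow and deep networks and the lower bounds. Section 3 treats $\ell_1$-regularization. Section 4 presents the main tools, Section 5 the proofs, and Section 6 the limitations.

## 2. Fast rates for scale regularization

We first fix the framework, then state the guarantees, and finally examine their sharpness.

### 2.1 Framework

We observe
$$
y_i=g_*(x_i)+u_i,\qquad i\in\{1,\dots,n\},
$$
for an arbitrary function $g_*$ and $n\ge3$. The inputs $x_i$ are independent standard Gaussian vectors in $\mathbb R^d$. The noise variables are centered, independent of each other and of the inputs, and satisfy $\mathbb Ee^{u_i^2/\sigma^2}\le2$.

We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for their population versions. The prediction error of $f$ is $\operatorname{err}(f):=\|f-g_*\|_n$. We set $\Lambda:=\log(nd)$. The letters $c,C$ denote positive numerical constants that may change from line to line, and $a$ is a sufficiently large numerical constant.

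Let $\phi(z):=\max\{z,0\}$ and $\phi_w(x):=\phi(w^\top x)$. The networks are
$$
g_\Theta(x):=W^L\phi\bigl(\cdots W^1\phi(W^0x)\bigr),
$$
with $L$ hidden layers of arbitrary widths $p_1,\dots,p_L$. We study $\hat g:=g_{\widehat\Theta}$ for
$$
\widehat\Theta\in\arg\min_\Theta\bigl\{\|y-g_\Theta\|_n^2+\lambda\kappa(\Theta)\bigr\},\qquad
\kappa(\Theta):=\Bigl(\frac1{L+1}\sum_{l=0}^L\|W^l\|_F^2\Bigr)^{(L+1)/2}. \tag{1}
$$
This is the scale-regularized estimator of Taheri et al. (2020) for the normalized Frobenius norm. For $L=1$, it is ordinary weight decay. All results hold for every minimizer.

We compare $\hat g$ with a fixed *reference network*
$$
g=\sum_{j=1}^k\alpha_j\phi_{v_j},\qquad \|v_j\|_2=1,\quad \alpha_j\neq0,
$$
of *mass* $R:=\sum_j|\alpha_j|$. For unit vectors, let $\operatorname{dist}(v,w):=\sqrt{1-(v^\top w)^2}$, which is a metric on the lines they span. The *sign separation* and the *effective sparsity* of $g$ are
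$$
\Delta:=\min\{\operatorname{dist}(v_i,v_j):\alpha_i\alpha_j<0\},\qquad s:=k/\Delta^3,
$$
with $\Delta:=1$ if all signs agree. We call $g$ *positive* if all $\alpha_j>0$.

### 2.2 Estimation

Our main result is the following.

**Theorem 1 (Prediction guarantee for weight decay).** *Let $L=1$, and let $g$ be a reference network with $k\le p_1$ and $n\ge a\,s\,d\,\Lambda^7$. Assume that $\lambda\ge a\sigma\Lambda^2\sqrt{d/n}$. Then, with probability at least $1-1/n$,*
$$
\operatorname{err}^2(\hat g)\le2\operatorname{err}^2(g)+C\Lambda^5\Bigl(\lambda^2s+\frac{R^2d}{n}\Bigr).
$$

The slow-rate bound has the remainder $2\lambda R$. Theorem 1 replaces it by $(\sigma^2s+R^2)d/n$, up to logarithms, for the smallest admissible $\lambda$. The width does not enter, and $\lambda$ does not depend on $g$.

We have $s=k$ for every positive network, however clustered or linearly dependent its neurons are. We also have $s\le8k$, with high probability, for arbitrary signs and $k\le e^{cd}$ independent uniform directions.

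The theorem covers infinite targets too. If positive networks of bounded mass approximate $g_*$ in $\|\cdot\|$ at the rate $k^{-\gamma}$, balancing the two terms gives the rate $(d/n)^{2\gamma/(2\gamma+1)}$ up to logarithms, without knowledge of $\gamma$.

For positive reference networks, superfluous layers do not destroy the fast rate either. The weights of the fitted network may still have any signs.

**Theorem 2 (Prediction guarantee for deep networks).** *Let $L\ge1$, and let $g$ be a positive reference network with $k\le p_1$ and $n\ge a\,k\,d\,\Lambda^7$. Assume that $\lambda\ge a\sigma L\Lambda^4\sqrt{kd/n}$. Then, with probability at least $1-1/n$,*
$$
\operatorname{err}^2(\hat g)\le2\operatorname{err}^2(g)+C\Bigl(\lambda^2+\Lambda^2\frac{R^2d}{n}\Bigr).
$$

Both theorems extend to new samples.

**Corollary 3 (Generalization in the parametric setting).** *In the setting of Theorem 1 or Theorem 2, assume that $g_*=g$ and that $\lambda$ equals its lower bound. Then, with probability at least $1-1/n$,*
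$$
\|\hat g-g_*\|^2\le C\Lambda^9L^2(\sigma+R)^2\,\frac{s\,d}{n}.
$$

### 2.3 Sharpness

Knowing $k$ would not improve the factor $kd/n$ by more than logarithms.

**Proposition 4 (Minimax lower bound).** *Let the noise be standard normal, $d\ge C$, and $k\le\min\{e^{cd},\sqrt{n/d}\}$. For every estimator $\tilde g$, there is a positive network $g_*$ with $k$ neurons and mass at most $1$ such that*
$$
\mathbb E\|\tilde g-g_*\|^2\ge\frac{c\,kd}{n\log^{3/2}(2k)}.
$$

The factor $\Delta^{-3}$ is a property of the estimator itself.

**Theorem 5 (Price of cancellation).** *Let $L=1$, $p_1>n$, $C\log n\le d\le\sqrt n$, and let the noise be standard normal. Let $g_*=\phi_v-\phi_{v'}$ for unit vectors with $v^\top v'>0$ and*
$$
\Lambda^2(d/n)^{1/6}\le\Delta=\operatorname{dist}(v,v')\le\Lambda^{-3}.
$$
*Then, for $n$ large enough and with probability at least $1-1/n$, it holds simultaneously for all $\lambda>0$ that*
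$$
\operatorname{err}^2(\hat g)\ge\frac{d}{\Lambda^4\,n\,\Delta^3}.
$$

At the smallest admissible $\Delta$, the lower bound is $\Lambda^{-10}\sqrt{d/n}$. Hence, a target with two neurons and mass $2$ forces the slow rate, even if $\lambda$ is chosen by an oracle.

## 3. A variant: $\ell_1$-regularization

When $d$ exceeds $n$, the regularizer must also select inputs. Let $L=1$, let $w_j$ denote the rows of $W^0$, and replace $\kappa$ in (1) by
$$
\kappa_1(\Theta):=\sum_j|W^1_j|\,\|w_j\|_1 .
$$
This is scale regularization for the norm $\max\{\|W^1\|_1,\max_j\|w_j\|_1\}$, a row-wise variant of the $\ell_1$-norms in Taheri et al. (2020).

**Theorem 6 (Prediction guarantee for $\ell_1$-regularization).** *Let $g$ be a reference network with $k\le p_1$ whose directions are supported on a common set of $t$ coordinates. Assume that $\operatorname{dist}(v_i,v_j)\ge\Delta_1\in(0,1]$ for all $i\ne j$, and set $R_1:=\sum_j|\alpha_j|\|v_j\|_1$. If $n\ge a\,kt^2\Delta_1^{-3}\Lambda^7$ and $\lambda\ge a\sigma\Lambda^2\sqrt{t/n}$, then, with probability at least $1-1/n$,*
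$$
\operatorname{err}^2(\hat g)\le2\operatorname{err}^2(g)+C\Lambda^5\Bigl(\frac{\lambda^2kt}{\Delta_1^3}+\frac{R_1^2t}{n}\Bigr).
$$

The remainder decreases as $1/n$, is free of the width, and is polylogarithmic in the input dimension.

## 4. Further technical results

We now state the tools behind these results. Throughout, $n$ exceeds a numerical constant and $\epsilon:=\sqrt{d/n}$.

All measures are signed and finitely supported on the unit sphere. For a measure $\mu$, we write $\|\mu\|$ for its total variation and $f_\mu:=\int\phi_w\,d\mu(w)$. Every network with $L=1$ is of the form $f_\mu$ with $\|\mu\|\le\kappa(\Theta)$. Conversely, every $f_\mu$ with at most $p_1$ atoms has a parametrization with $\kappa(\Theta)=\|\mu\|$.

For a function $b$ on the sphere, let $\|b\|_*$ be the smallest $M$ such that $|\int b\,d\nu|\le M\|f_\nu\|$ for all $\nu$. The first result provides an approximate indicator function of an arbitrary finite set.

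**Lemma 7 (Bump functions).** *Let $S$ be a set of at most $k\le n$ unit vectors, and let $\delta\in(0,1]$. There is a function $b$ with values in $[0,1]$ such that $b\ge1-1/n$ on $S$, $b(w)\le1/n$ if $\operatorname{dist}(w,S)\ge\delta$, and*
$$
\|b\|_*\le C\sqrt k\,\delta^{-3/2}\Lambda^{3/4}.
$$

The construction is a regularized projection in the spirit of the MUSIC method (Schmidt, 1986) and of kernel support estimation (De Vito et al., 2014). The Frobenius norm of such a projection is controlled by its rank, whatever the geometry of $S$.

From now on, $S:=\{v_1,\dots,v_k\}$. Mixing bump functions over all scales gives a dual certificate in the sense of Candès and Fernandez-Granda (2014).

**Proposition 8 (Dual certificate).** *For every reference network with $s\le n$, there is a function $b$ such that*
$$
|b(w)|\le1+\frac1n-\operatorname{dist}(w,S)^{3/2},\qquad
\operatorname{sign}(\alpha_j)b(v_j)\ge1-\frac3n,\qquad
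\|b\|_*\le C\sqrt s\,\Lambda^{7/4}.
$$

Certificates usually have a quadratic margin, including the Hermite-based ones of Zhou and Ge (2024). The exponent $3/2$ is essential here, because linearizing a ReLU neuron over a distance $\delta$ leaves a remainder of norm $\delta^{3/2}$.

Define
$$
D(\mu):=\int\bigl(\operatorname{dist}(w,S)^{3/2}+\epsilon\bigr)\,d|\mu|(w),\qquad U(h):=\|h\|_n+2\Lambda\epsilon R .
$$
The quantity $D$ plays the role of the lasso's $\ell_1$-norm outside the support. The next result is the corresponding compatibility condition.

**Proposition 9 (Compatibility).** *Assume that $n\ge a\,s\,d\,\Lambda^7$, and let $N:=C\sqrt s\,\Lambda^{9/4}$ with $C$ large enough. With probability at least $1-n^{-2}$, every $\mu$ satisfies*
$$
R-\|\mu\|\le N\,U(f_\mu-g),\qquad D(\mu)\le2(\|\mu\|-R)_++N\,U(f_\mu-g).
$$

To handle depth, we split a network along its paths. A path starts at a first-layer neuron $w_j\neq0$ and passes through one entry of each of $W^1,\dots,W^L$. It defines an atom at $w_j/\|w_j\|_2$, whose mass is $\|w_j\|_2$ times the absolute product of these entries. Let $\mu^+$ collect the paths whose entries are all positive, and let $\mu^-$ collect the others. The Cauchy–Schwarz inequality and the inequality of arithmetic and geometric means give
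$$
\|\mu^+\|+\|\mu^-\|\le\prod_l\|W^l\|_F\le\kappa(\Theta). \tag{2}
$$
We call $q:=f_{\mu^+}-g_\Theta$ the *defect* of the network.

Finally, let $E$ be the span of the functions $x\mapsto\mathbf 1\{v^\top x>0\}\,z^\top x$ with $v\in\pm S$ and $z\in\mathbb R^d$. It contains $g$ and has dimension at most $2kd$.

**Proposition 10 (Localized effective noise).** *Every network satisfies $0\le q\le f_{\mu^-}$. Moreover, let $k\le n$, $d\Lambda\le n$, and $\lambda_0:=C\sigma\Lambda^{3/2}\epsilon$ with $C$ large enough. With probability at least $1-2n^{-10}$, the conclusions of Lemma 11 below hold, and for all measures $\mu$, all $f\in E$, and all networks of depth $L$,*

*(i)* $2|\langle u,f_\mu-f\rangle_n|\le\lambda_0\bigl(\sqrt k\,\|f_\mu-f\|_n+D(\mu)\bigr)$;

*(ii)* $2|\langle u,q\rangle_n|\le L\lambda_0\bigl(D(\mu^+)+\sqrt k\,\|\mu^-\|\bigr)$;

*(iii)* $2|\langle u,g_\Theta\rangle_n|\le L\lambda_0\,\kappa(\Theta)$.

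## 5. Additional materials and proofs

### 5.1 Additional materials

For fixed inputs, let $\mathcal G(H):=\mathbb E\sup_{h\in H}\langle\xi,h\rangle_n$, where $\xi$ is a standard Gaussian vector. Radii and distances refer to $\|\cdot\|_n$. We use four standard facts (Vershynin, 2018, Chapters 5, 7, and 8).

- **(G1)** $\mathcal G$ is unchanged under convex hulls. By the Sudakov–Fernique inequality, $1$-Lipschitz maps do not increase it. More generally, $\mathcal G(\Psi(H_1\times H_2))\le\mathcal G(H_1)+\mathcal G(H_2)$ if $\Psi$ is $1$-Lipschitz for the Euclidean product metric.
- **(G2)** Passing to a $\delta$-neighborhood increases $\mathcal G$ by at most $\delta$. If $H_1,\dots,H_M$ lie in the ball of radius $r$, then $\mathcal G(\bigcup_jH_j)\le\max_j\mathcal G(H_j)+r\sqrt{2\log(M)/n}$.
- **(G3)** (Talagrand's comparison inequality.) If $H$ contains $0$ and lies in the ball of radius $r$, then $\sup_{h\in H}|\langle u,h\rangle_n|\le C\sigma(\mathcal G(H)+r\sqrt{\Lambda/n})$ with probability at least $1-n^{-11}$.
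- **(G4)** (Sudakov's inequality.) If $H$ is finite and $\delta$-separated, then $\mathcal G(H)\ge c\delta\sqrt{\log|H|/n}$.

We also need three lemmas. Set $T:=10\sqrt\Lambda$. Similarly to Zhou et al. (2021), we consider the linearization remainder
$$
\rho_{v,w}(x):=\phi_w(x)-\mathbf 1\{v^\top x>0\}\,w^\top x .
$$

**Lemma 11 (Regularity of the inputs).** *Let $k\le n$ and $d\Lambda\le n$. With probability at least $1-n^{-10}$, all unit vectors $w,w'$ and all $v\in\pm S$ satisfy:*

*(a) $\|w^\top x\|_n\le3$, and both $|\langle\phi_w,\phi_{w'}\rangle_n-\langle\phi_w,\phi_{w'}\rangle|$ and $|\langle1,\phi_w\rangle_n-(2\pi)^{-1/2}|$ are at most $C\sqrt\Lambda\,\epsilon$;*

*(b) $\|(|w^\top x|-T)_+\|_n\le C\sqrt\Lambda\,\epsilon$;*

*(c) $\|\rho_{v,w}\|_n\le C\Lambda(\|w-v\|_2^{3/2}+\epsilon)$.*

**Lemma 12 (From the population to the sample).** *Let $b$ be a fixed function and $n\ge C\Lambda$. With probability at least $1-n^{-2}$, every $\nu$ satisfies*
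$$
\Bigl|\int b\,d\nu\Bigr|\le C\sqrt\Lambda\,\|b\|_*\bigl(\|f_\nu\|_n+\Lambda\epsilon\|\nu\|\bigr).
$$
*The same holds with $\epsilon\|\nu\|$ replaced by $\|\nu\|_1/\sqrt n$, where $\|\nu\|_1:=\int\|w\|_1\,d|\nu|$.*

**Lemma 13 (Packing of positive networks).** *Let $d\ge C$ and $k\le e^{cd}$. There is a set $\mathcal P$ of positive networks with $k$ neurons and mass $1$ such that $\log|\mathcal P|\ge ckd$ and, for distinct $f,f'\in\mathcal P$,*
$$
\frac{c}{k\log^{3/2}(2k)}\le\|f-f'\|^2\le\frac4k .
$$

### 5.2 Proofs

We write $h:=\hat g-g$ and $e:=\kappa(\widehat\Theta)-R$, with positive and negative parts $e_+$ and $e_-$. If $g$ has a parametrization of scale $R$, comparing objective values gives
$$
\operatorname{err}^2(\hat g)\le\operatorname{err}^2(g)+2\langle u,h\rangle_n-\lambda e_++\lambda e_- . \tag{3}
$$

#### 5.2.1 Proof of Theorem 1

We work on the events of Propositions 9 and 10. Write $\hat g=f_\mu$ with $\|\mu\|\le\kappa(\widehat\Theta)$, and set $U:=U(h)$ and $J:=D(\mu)$. Proposition 9 gives
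$$
e_-\le NU,\qquad J\le2e_++NU .
$$
Since $N\ge\sqrt k$ and $\lambda\ge4\lambda_0$, Proposition 10(i) yields $2\langle u,h\rangle_n\le\lambda(e_++NU)/2$. Hence, by (3),
$$
\operatorname{err}^2(\hat g)+\tfrac\lambda2e_+\le\operatorname{err}^2(g)+2\lambda NU. \tag{4}
$$
We now use $U\le\operatorname{err}(\hat g)+\operatorname{err}(g)+2\Lambda\epsilon R$ and apply $2\lambda Nz\le z^2/3+3\lambda^2N^2$ to each of the three terms. This gives
$$
\operatorname{err}^2(\hat g)\le2\operatorname{err}^2(g)+C(\lambda^2N^2+\Lambda^2\epsilon^2R^2),
$$
which implies the claim. ∎

#### 5.2.2 Proof of Theorem 2

The idea is that only positive paths can produce the mean of $g$, so the penalty leaves little mass for the other paths.

To represent $g$ at depth $L$, give $W^0$ the rows $\sqrt{\alpha_j}v_j^\top$, give $W^1$ the single nonzero row $(\sqrt{\alpha_j})_j$, and pass the result through the remaining layers with weight $1$. The product of the Frobenius norms is $R$. Rescaling the layers to equal norms gives $\kappa=R$, so (3) applies.

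We work again on the events of Propositions 9 and 10, and we write $\hat g=f_{\mu^+}-q$ and $U:=U(h)$. Since $q\ge0$,
$$
\langle1,g\rangle_n-\|h\|_n\le\langle1,\hat g\rangle_n\le\langle1,f_{\mu^+}\rangle_n .
$$
If $\|\mu^+\|\le R$, Lemma 11(a) turns this into $R-\|\mu^+\|\le CU$. Otherwise, that inequality is trivial. With (2), we obtain
$$
e_-\le CU,\qquad\|\mu^-\|\le e_++CU .
$$
Moreover, $\|q\|_n\le3\|\mu^-\|$, so $\|f_{\mu^+}-g\|_n\le\|h\|_n+3\|\mu^-\|$. Proposition 9, applied to $\mu^+$ with $s=k$, then gives
$$
J:=D(\mu^+)+\sqrt k\,\|\mu^-\|\le CN(e_++U).
$$
Parts (i) and (ii) of Proposition 10 give
$$
2|\langle u,h\rangle_n|\le\lambda_0\bigl(\sqrt k\,\|h\|_n+4LJ\bigr). \tag{5}
$$
The right-hand side is at most $CL\lambda_0N(e_++U)\le\lambda(e_++U)/2$ by the assumption on $\lambda$. Hence,
$$
\operatorname{err}^2(\hat g)+\tfrac\lambda2e_+\le\operatorname{err}^2(g)+C\lambda U, \tag{6}
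$$
and we conclude as after (4). ∎

#### 5.2.3 Proof of Corollary 3

We first place $h$ in a deterministic class and then compare the two norms on that class.

Since $\operatorname{err}(g)=0$, inequality (4) gives $U\le C(\lambda N+\Lambda\epsilon R)$ and $e_+\le4NU$. Similarly, (6) gives $U\le C(\lambda+\Lambda\epsilon R)$ and $e_+\le CU$. In both settings, with the respective definition of $J$,
$$
J\le CNU\le A:=CL(\sigma+R)\,s\,\Lambda^7\epsilon .
$$
Also, (3), Proposition 10(iii), and $\lambda\ge2L\lambda_0$ imply $\kappa(\widehat\Theta)\le3R$.

Let $\mathcal H$ be the class of all $f=g_\Theta-g$ with $\kappa(\Theta)\le3R$ and $J\le A$. On the event of Proposition 10, inequality (5) holds for every member of $\mathcal H$ in place of $h$, in both settings.

Each $f\in\mathcal H$ satisfies $|f(x)|\le4R\int|w^\top x|\,d\pi(w)$ for a probability measure $\pi$. With $B:=4RT$, convexity gives
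$$
(|f|-B)_+\le4R\int(|w^\top x|-T)_+\,d\pi .
$$
Let $F_f:=\min\{f^2,B^2\}$, and write $P$ and $P_n$ for population and sample means. Gaussian tail bounds and Lemma 11(b), on its event, give respectively
$$
\|f\|^2\le2PF_f+CR^2/n,\qquad P_nF_f\ge\tfrac12\|f\|_n^2-CR^2\Lambda\epsilon^2 . \tag{7}
$$

We bound $Z:=\sup_{\mathcal H}(PF_f-2P_nF_f)$ by offset symmetrization (Liang et al., 2015). For an independent copy $P_n'$, we have $P_n'-2P_n=\frac32(P_n'-P_n)-\frac12(P_n'+P_n)$. Therefore, for independent random signs $\zeta_i$ and every $z$,
$$
\mathbb E(Z-z)_+\le\mathbb E\Bigl(\sup_{\mathcal H}\{3\langle\zeta,F_f\rangle_n-P_nF_f\}-z\Bigr)_+\le\mathbb E(Z'-z)_+,
$$
where $Z':=\sup_{\mathcal H}\{6B\langle\zeta,f\rangle_n-P_nF_f\}$. The second step is the coordinatewise contraction inequality for convex nondecreasing functionals, which permits offsets (Ledoux and Talagrand, 1991, proof of Theorem 4.12).

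Now apply (5) with the noise $\zeta$, together with (7), and maximize over $\|f\|_n$. With probability at least $1-2n^{-10}$,
$$
Z'\le z:=C\bigl(R^2\Lambda^4k\epsilon^2+RLA\Lambda^2\epsilon\bigr).
$$
In any case, $Z'\le24BR\sup_{\|w\|_2=1}\|w^\top x\|_n$, and this supremum has a bounded second moment. By the Cauchy–Schwarz inequality, $\mathbb E(Z-z)_+\le CR^2\sqrt\Lambda\,n^{-5}$. Markov's inequality gives $Z\le z+R^2/n$ with probability at least $1-n^{-2}$.

Thus $\|h\|^2\le4\|h\|_n^2+2z+CR^2/n$, and Theorems 1 and 2 complete the proof. The exceptional probabilities add up to less than $1/n$. ∎

#### 5.2.4 Proof of Proposition 4

Multiply the networks of Lemma 13 by $c_1k\epsilon\le1$. The Kullback–Leibler divergences between the resulting data distributions are at most $2c_1^2kd$, and the squared distances are at least $cc_1^2k\epsilon^2/\log^{3/2}(2k)$. Since $\log|\mathcal P|\ge ckd$, Fano's inequality gives the claim for a small numerical $c_1$. ∎

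#### 5.2.5 Proof of Theorem 5

We show that small tuning parameters fit too much noise and that large ones cannot resolve the two neurons. We use Proposition 10 with $S=\{v\}$, Lemma 12 for two fixed functions, the bound $\|u\|_n\le2$, and one further event in Step 1. None of these events depends on $\lambda$, and together they have probability at least $1-1/n$.

Write $\hat g=f_\mu$ and $h=\hat g-g_*=f_\nu$, where $\nu=\mu-\delta_v+\delta_{v'}$. Because $p_1>n$, Carathéodory's theorem shows that $\mu$ minimizes $\|y-f_\mu\|_n^2+\lambda\|\mu\|$ over all measures. Hence, $V(w):=2\langle u-h,\phi_w\rangle_n$ satisfies
$$
|V|\le\lambda\ \text{ on the sphere},\qquad V(w)=\lambda\operatorname{sign}\mu(\{w\})\ \text{ at the atoms of }\mu. \tag{8}
$$
Suppose, for a contradiction, that $\|h\|_n\le r:=\epsilon\Delta^{-3/2}\Lambda^{-2}$. The assumption on $\Delta$ gives $\epsilon\le\Delta^3\Lambda^{-6}$, so $r^2\le\epsilon\Lambda^{-10}$.

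*Step 1: $\lambda$ is not small.* Take the set $\mathcal P$ of Lemma 13 for $k':=\lfloor c_1/(\epsilon\Lambda^2)\rfloor$ neurons. For small $c_1$, Lemma 11(a) shows that its squared empirical distances lie between $c/(k'\Lambda^{3/2})$ and $5/k'$. Fix $f_0\in\mathcal P$. By (G4),
$$
\mathcal G(\mathcal P-f_0)\ge4\lambda_1,\qquad\lambda_1:=c\,\epsilon\Lambda^{-3/4}.
$$
By Gaussian concentration, with probability at least $1-n^{-2}$, some $f\in\mathcal P-f_0$ has $\langle u,f\rangle_n\ge2\lambda_1$. On the other hand, (8) gives $\langle u-h,f\rangle_n\le\lambda$. If $\lambda\le\lambda_1$, then $\langle h,f\rangle_n\ge\lambda_1$, and
$$
\|h\|_n^2\ge\lambda_1^2k'/5\ge c\,\epsilon\Lambda^{-7/2}>r^2 .
$$
Therefore $\lambda>\lambda_1$. Inequality (3) now gives $\|\mu\|\le2+4r/\lambda_1$, so $\|\mu\|$ and $\|\nu\|$ are at most $\Delta^{-3/2}$.

*Step 2: $\mu$ has atoms of both signs near $\pm v$.* Let $b$ be the function of Lemma 7 for the set $\{v\}$ and $\delta=\Delta$. By Lemma 12,
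$$
\Bigl|\int b\,d\nu\Bigr|\le C\Lambda^{9/4}\epsilon\Delta^{-3}\le C\Lambda^{-3}.
$$
Since $b(v)-b(v')\ge1-2/n$, the positive atoms of $\mu$ with $\operatorname{dist}(w,v)<\Delta$ have total mass at least $1/2$. By the same argument, $\mu$ has a negative atom $w_2$ with $\operatorname{dist}(w_2,v')<\Delta$.

*Step 3: removing the linear part.* Since $\phi(z)=(|z|+z)/2$, we can write $V(w)=V_0(w)+\beta^\top w$ with $V_0$ even. By (8), $|V_0(w)|+|\beta^\top w|\le\lambda$. Consequently, at every atom, each of $V_0(w)$ and $\beta^\top w$ vanishes or has the sign of the atom. In particular, $V_0(w_2)\le0$.

For every unit vector $z$, Lemma 11(a) and $z^\top x=\phi_z-\phi_{-z}$ give
$$
z^\top\!\int w\,d\nu=2\langle z^\top x,h\rangle\le6r+C\sqrt\Lambda\,\epsilon\Delta^{-3/2}.
$$
Together with $\|v-v'\|_2\le2\Delta$, this shows that $\|\int w\,d\mu\|_2\le1/20$ for large $n$. Hence,
$$
\int|\beta^\top w|\,d|\mu|=\beta^\top\!\int w\,d\mu\le\lambda/20 .
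$$
One of the positive atoms from Step 2, say $w_1$, therefore has $|\beta^\top w_1|\le\lambda/10$, and so $V_0(w_1)\ge0.9\lambda$.

*Step 4: a second difference.* Since $V_0$ is even, we may flip the signs of $w_1$ and $w_2$ so that both are within Euclidean distance $C\Delta$ of $v$. Let $\gamma:=w_1^\top w_2\ge0.9$ and $w_0:=2\gamma w_1-w_2$, which is again a unit vector within $C\Delta$ of $v$. For $\psi:=\phi_{w_0}-2\gamma\phi_{w_1}+\phi_{w_2}$, the linear parts cancel, and
$$
2\langle u-h,\psi\rangle_n=V_0(w_0)-2\gamma V_0(w_1)+V_0(w_2)\le-\lambda/2<-\lambda_1/2 .
$$
We also have $\psi=\rho_{v,w_0}-2\gamma\rho_{v,w_1}+\rho_{v,w_2}$, so $\|\psi\|_n\le C\Lambda\Delta^{3/2}$ by Lemma 11(c). Proposition 10(i) and $\Delta\le\Lambda^{-3}$ give
$$
2|\langle u-h,\psi\rangle_n|\le C\Lambda\Delta^{3/2}(\lambda_0+r)\le C\epsilon/\Lambda .
$$
This is less than $\lambda_1/2$ for large $n$, which is the desired contradiction. ∎

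#### 5.2.6 Proof of Lemma 7

The Hermite expansion of the ReLU gives $\langle\phi_w,\phi_{w'}\rangle=\sum_{r\ge0}c_r(w^\top w')^r$ for unit vectors, where all $c_r\ge0$ and
$$
c_{2r}=\frac{1}{2\pi(2r-1)^2}\binom{2r}{r}4^{-r}\ge c\,r^{-5/2}\qquad(r\ge1).
$$
With the moment tensors $M_r:=\int w^{\otimes r}d\nu$, we thus have $\|f_\nu\|^2=\sum_rc_r\|M_r\|_F^2$. Let $m:=\lceil6\delta^{-2}\log n\rceil$. By the Cauchy–Schwarz inequality,
$$
\frac1m\sum_{r=m}^{2m-1}\|M_{2r}\|_F\le Cm^{3/4}\|f_\nu\|. \tag{9}
$$

For $m\le r<2m$, regard $\psi_w:=w^{\otimes r}$ as a unit vector, and define
$$
A:=\sum_{v\in S}\psi_v\psi_v^\top,\qquad P:=A(A+n^{-1}I)^{-1},\qquad b_r(w):=\psi_w^\top P\psi_w .
$$
These functions have four properties:

1. Since $0\preceq P\preceq I$, we have $0\le b_r\le1$.
2. For $v\in S$, the relation $A\succeq\psi_v\psi_v^\top$ gives $1-b_r(v)=n^{-1}\psi_v^\top(A+n^{-1}I)^{-1}\psi_v\le1/n$.
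3. If $\operatorname{dist}(w,S)\ge\delta$, the relation $P\preceq nA$ gives $b_r(w)\le nk(1-\delta^2)^r\le1/n$.
4. Since $P$ has rank at most $k$, we have $|\int b_r\,d\nu|\le\|P\|_F\|M_{2r}\|_F\le\sqrt k\,\|M_{2r}\|_F$.

By (9), the average $b:=m^{-1}\sum_{r=m}^{2m-1}b_r$ has the desired properties. ∎

#### 5.2.7 Proof of Proposition 8

Apply Lemma 7 at the scale $\min\{\delta,\Delta\}$ to the sets $\{v_j:\alpha_j>0\}$ and $\{v_j:\alpha_j<0\}$, using the zero function for an empty set. Let $b^\delta$ be the difference of the two resulting functions. Then $|b^\delta|\le1$, $\operatorname{sign}(\alpha_j)b^\delta(v_j)\ge1-2/n$, and $|b^\delta(w)|\le1/n$ whenever $\delta\le\operatorname{dist}(w,S)$. Define
$$
b:=\int_{1/n}^1\tfrac32\sqrt\delta\;b^\delta\,d\delta .
$$
The first two claims follow from $\int_z^1\frac32\sqrt\delta\,d\delta=1-z^{3/2}$. The third follows from
$$
\|b\|_*\le C\sqrt k\,\Lambda^{3/4}\int_{1/n}^1\sqrt\delta\,\bigl(\delta^{-3/2}+\Delta^{-3/2}\bigr)\,d\delta\le C\sqrt s\,\Lambda^{7/4}. \qquad∎
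$$

#### 5.2.8 Proof of Proposition 9

Let $\mu_0:=\sum_j\alpha_j\delta_{v_j}$. The certificate of Proposition 8 satisfies
$$
\int b\,d\mu\le(1+1/n+\epsilon)\|\mu\|-D(\mu),\qquad\int b\,d\mu_0\ge(1-3/n)R .
$$
Subtract these inequalities and apply Lemma 12 to $\mu-\mu_0$. With $\theta:=N\Lambda\epsilon$, this gives
$$
\begin{aligned}
0\le D(\mu)&\le\|\mu\|-R+N\|f_\mu-g\|_n+\theta(\|\mu\|+R)\\
&=(1+\theta)(\|\mu\|-R)+N\,U(f_\mu-g).
\end{aligned}
$$
The assumption on $n$ ensures $\theta\le1$, and both claims follow. ∎

#### 5.2.9 Proof of Proposition 10

We condition on inputs that satisfy Lemma 11.

*Part (i).* For a unit vector $w$, let $v(w)$ be a nearest point of $\pm S$. Then $\|w-v(w)\|_2\le\sqrt2\operatorname{dist}(w,S)$. Let $K$ be the absolutely convex hull of the functions
$$
\rho_{v(w),w}\big/\bigl(\operatorname{dist}(w,S)^{3/2}+\epsilon\bigr).
$$
By construction, $f_\mu\in E+D(\mu)K$. By Lemma 11(c), $K$ has radius at most $C\Lambda$.

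The generators of $K$ have the form $\pm\rho_{v,z}$ with $\|z\|_2\le\sqrt n$, and $z\mapsto\rho_{v,z}$ is $3$-Lipschitz. They are therefore covered by $4k(3n)^d$ balls of radius $3/\sqrt n$. By (G1) and (G2),
$$
\mathcal G(K)\le C\Lambda^{3/2}\epsilon . \tag{10}
$$

Let $\Pi$ be the orthogonal projection onto $E$ with respect to $\langle\cdot,\cdot\rangle_n$. Then
$$
\|\Pi(f_\mu-f)\|_n\le\|f_\mu-f\|_n,\qquad(I-\Pi)(f_\mu-f)\in D(\mu)\,(I-\Pi)K .
$$
The unit ball of $E$ has complexity at most $\sqrt{2k}\,\epsilon$, and $\mathcal G((I-\Pi)K)\le\mathcal G(K)$. Applying (G3) to these two sets proves (i).

*The defect.* At depth $1$, we have $q=f_{\mu^-}$. A network of depth $l+1$ is a sum $\sum_j\gamma_j\phi(g_j)$ with networks $g_j$ of depth $l$. Its path measures are
$$
\mu^+=\sum_{\gamma_j>0}\gamma_j\mu_j^+,\qquad
\mu^-=\sum_{\gamma_j>0}\gamma_j\mu_j^-+\sum_{\gamma_j<0}|\gamma_j|(\mu_j^++\mu_j^-),
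$$
and its defect is
$$
q=\sum_{\gamma_j>0}\gamma_j\min\{f_{\mu_j^+},q_j\}+\sum_{\gamma_j<0}|\gamma_j|\,\phi(g_j). \tag{11}
$$
If $q_j\ge0$, then $\phi(g_j)\le f_{\mu_j^+}$. Induction thus gives $0\le q\le f_{\mu^-}$.

*Part (iii).* Let $F_l$ be the set of depth-$l$ networks with $\|\mu^+\|+\|\mu^-\|\le1$. It has radius at most $3$, and by homogeneity, $F_{l+1}$ lies in the convex hull of $\phi(F_l)\cup-\phi(F_l)$. The same holds for $l=0$ if $F_0$ is the set of linear functions with $\|w\|_2\le1$, for which $\mathcal G(F_0)\le3\epsilon$. By (G1) and (G2), $\mathcal G(F_l)\le Cl\epsilon$ for $l\ge1$. Now (G3) and (2) prove (iii).

*Part (ii).* Let $Q_l$ be the set of defects of depth-$l$ networks with $D(\mu^+)/\sqrt k+\|\mu^-\|\le1$. It has radius at most $3$, and $Q_1\subset F_1$. Such a network has $\|\mu^+\|\le\sqrt k/\epsilon\le n$. Hence, $f_{\mu^+}=\phi(f+\rho)$ for some $f\in E$ with $\|f\|_n\le3n$ and some $\rho\in\sqrt kK$.

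By (11), the formulas for $\mu^\pm$, and homogeneity, $Q_{l+1}$ lies in the convex hull of $Q_l'\cup\phi(F_l)$, where
$$
Q_l':=\bigl\{\min\{\phi(f+\rho),q\}:\ f\in E,\ \|f\|_n\le3n,\ \rho\in\sqrt kK,\ q\in Q_l\bigr\}.
$$
This set has radius at most $3$, however large $f$ is. For fixed $f$, its complexity is at most $\sqrt k\,\mathcal G(K)+\mathcal G(Q_l)$ by (G1). The range of $f$ has a $1/n$-net of size at most $(9n^2)^{2kd}$. Thus (G2) and (10) give
$$
\mathcal G(Q_{l+1})\le\max\{\mathcal G(Q_l),\mathcal G(F_l)\}+C\sqrt k\,\Lambda^{3/2}\epsilon .
$$
Hence, $\mathcal G(Q_L)\le CL\sqrt k\,\Lambda^{3/2}\epsilon$, and (G3) proves (ii). ∎

#### 5.2.10 Proof of Theorem 6

We adapt the preceding four proofs. Let $I$ be the set of relevant coordinates. In this proof,
$$
\epsilon:=\sqrt{t/n},\qquad N:=C\sqrt{kt}\,\Delta_1^{-3/2}\Lambda^{9/4},\qquad U:=\|f_\mu-g\|_n+2\Lambda\epsilon R_1,
$$
and
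$$
J(\mu):=\int\bigl(\|w_{I^c}\|_1+\|w_I\|_1\operatorname{dist}(w,S)^{3/2}+\epsilon\|w\|_1\bigr)\,d|\mu| .
$$

*Certificate.* Let $z_j\in\{0,\pm1\}^d$ be the sign vector of $v_j$. For $\delta\le\Delta_1/2$ and $m\le r<2m$ as in (9), set
$$
b_r(w):=\sum_j\operatorname{sign}(\alpha_j)\,(z_j^\top w)\,(v_j^\top w)^{2r-1}.
$$
We have $|v_j^\top w|^{2r-1}\le n^{-3}$ unless $\operatorname{dist}(w,v_j)<\delta$, which happens for at most one $j$. Therefore,
$$
|b_r(w)|\le\|w_I\|_1\bigl(\mathbf 1\{\operatorname{dist}(w,S)<\delta\}+1/n\bigr),\qquad
\operatorname{sign}(\alpha_j)b_r(v_j)\ge(1-1/n)\|v_j\|_1 .
$$
The tensor $\sum_j\operatorname{sign}(\alpha_j)z_j\otimes v_j^{\otimes(2r-1)}$ has squared norm at most $2kt$. Average over $r$ using (9), and integrate over the scales $\min\{\delta,\Delta_1/2\}$ as in Section 5.2.7. This gives a function $b$ with
$$
|b(w)|\le\|w_I\|_1\bigl(1+1/n-\operatorname{dist}(w,S)^{3/2}\bigr),\qquad
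\operatorname{sign}(\alpha_j)b(v_j)\ge(1-2/n)\|v_j\|_1,
$$
and $\|b\|_*\le C\sqrt{kt}\,\Delta_1^{-3/2}\Lambda^{7/4}$. The calculation of Section 5.2.8, with the second version of Lemma 12, yields
$$
R_1-\|\mu\|_1\le NU,\qquad J(\mu)\le2(\|\mu\|_1-R_1)_++NU. \tag{12}
$$

*Noise.* Construct $E$ and $K$ from the coordinates in $I$, so that (10) holds in dimension $t$. Normalizing a nonzero $w_I$ gives a vector at least as close to $S$ as $w$. Hence, $\int\phi_{w_I}d\mu\in E+J(\mu)K$.

The rest, $\int(\phi_w-\phi_{w_I})\,d\mu$, lies in $J(\mu)K'$. Here $K'$ is the absolutely convex hull of the functions $\phi_{z+z'}-\phi_z$ with $z$ supported on $I$, $\|z\|_2\le\sqrt n$, and $\|z'\|_1\le1$.

With probability at least $1-n^{-2}$, all input coordinates have empirical norm at most $3$. Then $K'$ has radius at most $3$. For fixed $z$, the generators have complexity at most $3\sqrt{2\log(2d)/n}$ by (G1). A net over $z$ and (G2) give $\mathcal G(K')\le C\sqrt\Lambda\,\epsilon$. The projection argument of Proposition 10(i), applied to $K+K'$, now gives
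$$
2|\langle u,f_\mu-g\rangle_n|\le C\sigma\Lambda^{3/2}\epsilon\,\bigl(\sqrt k\,\|f_\mu-g\|_n+J(\mu)\bigr). \tag{13}
$$

The proof of Theorem 1 applies with $e:=\kappa_1(\widehat\Theta)-R_1$ and with (12) and (13) in place of Propositions 9 and 10. ∎

#### 5.2.11 Proof of Lemma 11

The input matrix has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. On this event, all quantities in (a) and (b) are $C$-Lipschitz in $w$ and $w'$. It thus suffices to consider a $1/n$-net of the sphere, which has at most $(3n)^d$ points.

Part (a) follows from Bernstein's inequality and a union bound. For (b), note that $\sqrt n\,\|(|w^\top x|-T)_+\|_n$ is a $1$-Lipschitz function of a standard Gaussian vector and has mean at most $1$. By Gaussian concentration, it is at most $C\sqrt{d\Lambda}$ on the entire net with the required probability.

For (c), Chernoff's inequality on the grid $\{1/n,2/n,\dots,1\}$ gives $P_n\{|v^\top x|\le z\}\le C(z+\Lambda/n)$ for all $z\ge0$ and $v\in S$, again with the required probability. Write $w-v=\gamma w'$ with $\gamma=\|w-v\|_2$ and a unit vector $w'$. The remainder vanishes where $v^\top x$ and $w^\top x$ have the same sign, so
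$$
0\le\rho_{v,w}\le(\gamma|w'^\top x|-|v^\top x|)_+\le\gamma T\,\mathbf 1\{|v^\top x|\le\gamma T\}+\gamma(|w'^\top x|-T)_+ .
$$
Taking empirical norms and using (b) proves (c). ∎

#### 5.2.12 Proof of Lemma 12

Let $M:=\|b\|_*<\infty$. By the Riesz representation theorem, $b(w)=\langle\eta,\phi_w\rangle$ for some $\eta$ with $\|\eta\|\le M$. Replacing $\eta$ by $\bar\eta:=\eta\,\mathbf 1\{\|x\|_2\le T\sqrt d\}$ changes these inner products by at most $CM/n$.

Take $\lceil4\Lambda\rceil$ disjoint blocks of the sample, each of size $n'\ge cn/\Lambda$. For a block $B$, we have $\mathbb E\|\bar\eta\|_B^2\le M^2$. By symmetrization and contraction,
$$
\mathbb E\sup_{\|w\|_2\le1}\bigl|\langle\bar\eta,\phi_w\rangle_B-\langle\bar\eta,\phi_w\rangle\bigr|
\le4\,\mathbb E\Bigl\|\frac1{n'}\sum_{i\in B}\zeta_i\bar\eta(x_i)x_i\Bigr\|_2\le4MT\sqrt{d/n'} .
$$
By Markov's inequality, both random quantities are at most four times these bounds with probability at least $1/2$. The blocks are independent, so this happens for some block with probability at least $1-n^{-2}$. For that block,
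$$
\Bigl|\int b\,d\nu\Bigr|\le2M\|f_\nu\|_B+CM\Lambda\epsilon\|\nu\| ,
$$
and $\|f_\nu\|_B\le C\sqrt\Lambda\,\|f_\nu\|_n$.

For the second version, truncate at $\|x\|_\infty\le T$ and take the supremum over $\|w\|_1\le1$. The Euclidean norm in the expectation becomes a maximum norm, and the bound becomes $4MT\sqrt{2\log(2d)/n'}$. ∎

#### 5.2.13 Proof of Lemma 13

Let $M:=\lceil e^{cd}\rceil$. For small $c$, a random choice yields $kM$ unit vectors $w_{j,i}$ whose pairwise inner products are at most $1/2$ in absolute value. For $z\in\{1,\dots,M\}^k$, let $f_z:=k^{-1}\sum_j\phi_{w_{j,z_j}}$.

For uniformly random $z$, independence gives $\mathbb E\|f_z-\mathbb Ef_z\|^2\le1/(2k)$. Hence, at least half of all $z$ satisfy $\|f_z-\mathbb Ef_z\|^2\le1/k$. Among these, choose a maximal set with pairwise Hamming distances above $k/2$. A Hamming ball of radius $k/2$ has at most $2^kM^{k/2}$ points, so this set has at least $M^{k/2}2^{-k-1}$ elements. This proves the cardinality bound and the upper bound on the distances.

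The difference of two chosen networks has between $k$ and $2k$ atoms, each of mass $\pm1/k$. If $4^r\ge4k$, the Gram matrix of the corresponding tensors $w^{\otimes2r}$ has smallest eigenvalue at least $1/2$. In the notation of Section 5.2.6, $\|M_{2r}\|_F^2\ge1/(2k)$. Summing $c_{2r}\|M_{2r}\|_F^2$ over these $r$ gives the lower bound. ∎

## 6. Discussion

For Gaussian inputs, weight decay on one hidden layer of any width adapts to the number of neurons in the target, much as the lasso adapts to the number of relevant variables. Correlation between neurons of equal sign costs nothing. Cancellation between neurons of opposite sign costs the factor $\Delta^{-3}$, which interpolates between the fast and the slow rate.

Several limitations remain. We use isotropic Gaussian inputs and networks without biases. The fitted networks in Theorem 2 are deep, but the reference networks are shallow and positive, and the tuning parameter there depends on $k$. We do not know whether fast rates hold for deep reference networks. We also do not claim that the factor $L^2$, the factor $t^2$ in Section 3, or the powers of the logarithms are optimal. Finally, the results are statistical: the proofs of the upper bounds apply to every parameter whose objective value does not exceed that of the reference network, but they do not provide an algorithm for finding one.
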